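# Globally Optimal Workload Partitioning for Gossiping Robots with Fixed Depots in Environments without Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots with fixed depots must divide a demand distribution into prescribed workloads at the least expected travel cost. We study the gossip algorithm in which two robots meet at random and optimally redivide their joint territory, each keeping its workload. Robots may share points and cross one another's territories. For geodesic distance in a compact polyhedral environment of any dimension, with demand of full support, we prove that the cost converges to the global optimum for every team and every start if and only if the first Betti number of the environment is zero. Meetings between neighbors suffice. In a simple polygon with demand density bounded below, the expected excess cost after $n$ meetings is $O(n^{-1/2})$, with a constant polynomial in the team size. No better exponent holds uniformly over the depots. For squared Euclidean distance and any log-concave density, with meetings between all pairs, we prove the same rate, relative to a natural cost scale, with a constant that is polynomial in the team size and independent of the dimension.

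## I. Introduction

A fleet that serves a region usually gives each vehicle a territory. Trips should be short, and no vehicle should receive more than its share of the work. When the depots and the shares are given, finding the best partition is a semi-discrete optimal transport problem.

Durham, Carli, Frasca and Bullo [1] proposed a way of improving territories that needs very little coordination: two robots that meet replace their territories by the best split of the union. They proved convergence to a *pairwise-optimal* partition, including in non-convex environments. Such a partition need not be globally optimal. Prescribing the workloads adds another reason for failure, since an improvement may require passing territory around a long cycle of robots, no two of which gain by trading.

This paper shows that, for fixed depots and geodesic distance, this obstacle is topological. It can stop the algorithm only if the environment has a hole.

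### Literature Review

Gossip algorithms on the space of partitions were developed in [2] for convex domains and in [1] for graphs. Both papers optimize the centers as well as the territories, impose no workloads, and prove convergence to local optima.

Partitions with prescribed workloads are usually computed by adjusting one price per robot [3]–[5], and there are distributed versions of this approach [6], [7]. Price methods are not obstructed by holes and can be fast, but in general they meet the workloads only in the limit. Balzer, Schlömer and Deussen [8] instead keep the workloads exact and swap sample points between pairs of cells. The rule studied here is the continuous counterpart of their assignment step, and the workload-preserving counterpart of the rule in [1]. We know of no earlier proof that it converges to the global optimum.

The closest mathematical results come from mechanism design. Saks and Yu [9] proved that a monotone map with finitely many values on a convex domain is cyclically monotone. In our language, exact pairwise optimality implies optimality for squared distance on a convex domain. Archer and Kleinberg [10] interpreted this through line integrals and the absence of vortices. Kushnir and Lokutsievskiy [11] used the nerve of a cover to extend it to simply connected domains, under connectedness and local-to-global hypotheses on the cells. We use both ideas. These theorems concern exact monotonicity. To analyze an algorithm, one needs an inequality that applies to every partition.

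### Statement of Contributions

First, we characterize the environments in which pairwise exchange always succeeds. For geodesic distance and demand of full support, they are the compact polyhedral spaces with first Betti number zero (Theorem III.1).

Second, we bound the excess cost of any partition of a planar environment without holes by the gains available to pairs, with a constant polynomial in the team size (Theorem III.2). Under a lower bound on the demand in small balls, this gives the rate $n^{-1/2}$, whose exponent is optimal in the worst case (Proposition III.4). For graphs such as the occupancy grids of [1], it bounds the error at equilibrium in terms of the team size and the longest bounded face or edge (Corollary III.5).

Third, we prove a dimension-free stability version of the Saks–Yu theorem for every log-concave density (Theorem III.3). It gives a polynomial convergence bound for quadratic semi-discrete transport by exchanges between all pairs.

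Our optimality statements concern the territories for given depots. We do not solve the problem of placing the depots.

### Paper Structure and Notation

Section II defines the objects we use. Section III states the algorithm and the results, Section IV proves the upper bounds, and Section V gives the counterexamples. Section VI concludes, and two appendices contain auxiliary lemmas.

We write $a_+=\max\{a,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $C_N$ depends only on the number of robots $N$. Derivatives of Lipschitz functions are understood almost everywhere, on surfaces and along curves. We use the area and coarea formulas [12].

## II. Preliminaries

### A. Environments

Demand is a probability measure $\mu$ on a space $Q$. Robot $i\in\{1,\dots,N\}$ has a depot $c_i\in Q$ and pays $y_i(x)$ to serve the point $x$.

In the **geodesic model**, $Q$ is a connected finite simplicial complex made of Euclidean simplices, with path metric $d$ and diameter $D>0$, and $y_i(x)=d(x,c_i)$. Examples include polygons with obstacles, terrains and three-dimensional polyhedral regions. Shortest paths exist and are polygonal [13]. We say that $Q$ *has no holes* if $H^1(Q;\mathbb R)=0$. For a polygon this has its usual meaning. We put
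$$b(r)=\inf_{x\in Q}\mu(B(x,r)),$$
where balls are open. If $\mu$ has full support, compactness gives $b(r)>0$ for all $r>0$.

In the **quadratic model**, $Q=\mathbb R^d$, the measure $\mu$ has finite second moment, and $y_i(x)=|x-c_i|^2$.

### B. Partitions and Adjacency

Fix workloads $m_i>0$ with sum $1$.

**Definition II.1 (Partition).** A partition is a tuple $P$ of measurable functions $P_i:Q\to[0,1]$ with $\sum_iP_i=1$ and $\int P_i\,d\mu=m_i$.

Fractional values allow an atom of $\mu$ to be shared. If $\mu$ has no atoms and the initial $P_i$ are indicator functions, the algorithm below can keep them so. Unlike [1], we measure distances in all of $Q$ and do not require territories to be connected.

In the geodesic model, the *range* $R_i$ is the union of the shortest paths from $c_i$ to the support of $P_i\mu$. It is the set through which robot $i$ travels. Given $r_{\rm comm}\in(0,\infty]$, two robots are *neighbors* if their ranges are at distance at most $r_{\rm comm}$. In the quadratic model, all pairs are neighbors.

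### C. Cost Functions

The cost and the excess cost of a partition are
$$\mathcal H(P)=\sum_i\int y_iP_i\,d\mu,\qquad \Delta(P)=\mathcal H(P)-\min_{P'}\mathcal H(P').$$
For any prices $w\in\mathbb R^N$, every partition costs at least $\sum_im_iw_i+\int\min_j(y_j-w_j)\,d\mu$. Therefore
$$\Delta(P)\le\sum_i\int\Big(y_i-w_i-\min_j(y_j-w_j)\Big)P_i\,d\mu. \tag{1}$$
By Kantorovich duality [14, Thm. 5.10], equality holds for some $w$.

### D. Pairwise-optimal Partitions

Let $g_{ij}\ge0$ be the largest decrease of $\mathcal H$ obtainable by changing only $P_i$ and $P_j$. Let $G(P)$ be the sum of $g_{ij}$ over unordered pairs of neighbors.

**Definition II.2 (Pairwise-optimal Partition).** A partition $P$ is pairwise-optimal if $G(P)=0$.

**Proposition II.3 (Thresholds).** There are numbers $t_{ij}=-t_{ji}$ such that
$$g_{ij}=\int(y_i-y_j-t_{ij})_+P_i\,d\mu+\int(y_j-y_i-t_{ji})_+P_j\,d\mu .$$

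*Proof.* Put $\sigma=(P_i+P_j)\mu$ and $h=y_i-y_j$. For any real $t$, the cost of a split $(P_i',P_j')$ of $P_i+P_j$ with the correct workloads equals a constant independent of the split plus
$$\int(h-t)_+P_i'\,d\mu+\int(t-h)_+P_j'\,d\mu. \tag{2}$$
Choose $t=t_{ij}$ with $\sigma(h<t)\le m_i\le\sigma(h\le t)$. Then (2) vanishes for the split that gives $\{h<t\}$ to $i$, gives $\{h>t\}$ to $j$, and divides $\{h=t\}$ so as to meet the workloads. ∎

Set $t_{ii}=0$ and define the *violation*
$$\varphi_i(x)=\max\{y_i(x)-y_j(x)-t_{ij}:\ j=i\text{ or }j\text{ is a neighbor of }i\}\ge0 .$$
Proposition II.3 gives
$$\sum_i\int\varphi_iP_i\,d\mu\le G(P). \tag{3}$$
If $i$ and $j$ are equal or neighbors, then
$$\varphi_i(x)\le a,\ \ \varphi_j(x)\le a\quad\Longrightarrow\quad|y_i(x)-y_j(x)-t_{ij}|\le a. \tag{4}$$

## III. Model, Problem Formulation, and Proposed Solution

### A. Communication Model and Problem Statement

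One pair of robots meets at each step. We assume that there is $p>0$ such that, conditionally on the past, each pair of current neighbors is the one that meets with probability at least $p$. This is the analogue of the persistence property obtained from the motion protocol in [1].

The goal is to minimize $\mathcal H$ while keeping every workload exact at every step.

### B. The Algorithm

> **Pairwise Exchange Rule.** When robots $i$ and $j$ meet:
>
> 1. They exchange their depots and territories.
> 2. If $g_{ij}=0$, they change nothing.
> 3. Otherwise they order their joint territory by $y_i-y_j$. Robot $i$ takes the lowest part of mass $m_i$, with ties divided arbitrarily, and robot $j$ takes the rest.

We write $P(n)$ for the partition after $n$ meetings. The robots store no prices.

### C. Illustration

Suppose three territories approach a common junction. If $t_{12}+t_{23}+t_{31}\neq0$, their three boundaries cannot pass through one point. They leave a small pocket in which each robot loses to another. Successive exchanges pass this pocket around the three robots, and the compensating shifts of the boundaries carry out a cyclic trade. A hole can hide the pocket and stop the process. The proofs turn this picture into an inequality.

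### D. Convergence Property

**Theorem III.1 (Holes Are the Only Obstruction).** Consider the geodesic model, with $\mu$ of full support and any $r_{\rm comm}>0$.

1. If $Q$ has no holes, then for all depots, workloads and initial partitions, $\Delta(P(n))\to0$ almost surely. Every pairwise-optimal partition is optimal.
2. If $Q$ has a hole, there are depots, workloads and a non-optimal partition that no pair of robots can improve.

### E. Complexity Properties and Discussion

**Theorem III.2 (Planar Environments).** Consider the geodesic model in either of two cases:

- (a) $Q$ is homeomorphic to a closed disc and $r_{\rm comm}=\infty$. Put $A=N^4$.
- (b) $Q$ is a simple polygon with $\nu$ vertices and $r_{\rm comm}\le D$. Put $A=N^4\nu^2(D/r_{\rm comm})^2$.

For every partition $P$ and every $0<r\le r_{\rm comm}/4$ with $b(r)>0$,
$$\Delta(P)\le CA\Big(r+\frac{G(P)}{b(r)}\Big). \tag{5}$$
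If $b(r)\ge\kappa(r/D)^2$ for some $\kappa>0$ and all $0<r\le D$, then from every initial partition
$$\mathbb E\,\Delta(P(n))\le\frac{CDA^{3/2}}{\sqrt{\kappa pn}} .$$

The condition on $b$ holds in any polygon whose demand density is bounded below by a positive constant.

**Theorem III.3 (Log-concave Demand).** Consider the quadratic model, and let $\mu$ have a log-concave density with mean $\bar x$. Put
$$S=2\int\max_{i,j}\,(x-\bar x)\cdot(c_i-c_j)\,d\mu(x).$$
Every partition satisfies $\Delta(P)\le S$ and
$$\Delta(P)^3\le CN^{15}S^2\,G(P). \tag{6}$$
From every initial partition,
$$\mathbb E\,\Delta(P(n))\le \frac{CSN^{15/2}}{\sqrt{pn}}.$$

Neither theorem assumes that the depots are separated, that the workloads are bounded below, or that the territories are regular. We have not optimized the powers of $N$.

**Proposition III.4 (The Planar Exponent Is Optimal).** There is a simple polygon with uniform demand that has the following property in the geodesic model. For every sufficiently large $n$, there are three depots and an initial partition with equal workloads such that $\Delta(P(n))\ge c/\sqrt n$ for every sequence of meetings.

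**Corollary III.5 (Discrete Environments).** Let $P$ be a partition that no pair can improve.

1. Suppose $\mu$ is carried by the vertices of a connected weighted plane graph and is positive at each of them. Let the depots be vertices and the costs be graph distances. If all edges and all boundary walks of bounded faces have length at most $\ell$, then $\Delta(P)\le CN^4\ell$.
2. In the quadratic model, suppose $\mu$ has finite support $X$, and every point of the convex hull of $X$ is within distance $r$ of $X$. Then $\Delta(P)\le CN^4r\max_{i,j}|c_i-c_j|$.

For a fixed team, the first bound vanishes as an occupancy grid without holes is refined. The second applies to the assignment step of [8].

**Remark III.6 (Moving Depots).** Robots may also move their depots within $Q$ between meetings, for example to centroids, provided the cost does not increase. The proof of Theorem III.1(1) is unchanged. It shows that the excess cost relative to the current depots tends to zero.

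## IV. Convergence Proofs

We show that the thresholds are close to differences of prices, and then apply (1). Whenever $P$ is fixed, we abbreviate $G(P)$ and $\Delta(P)$ to $G$ and $\Delta$.

### A. From Thresholds to Prices

Let a path $\gamma:[0,1]\to Q$ be covered by sets $S_1,\dots,S_N$, with $\gamma(0)\in S_i$ and $\gamma(1)\in S_j$. Suppose the sets $\gamma^{-1}(S_a)$ are all open or are all closed intervals. Subdivide the path into pieces that each lie in one set, and merge everything between two occurrences of the same index.

This produces a *chain*: distinct indices $i=j_0,\dots,j_k=j$ and times $0=s_0\le\dots\le s_{k+1}=1$ with $\gamma(s_a),\gamma(s_{a+1})\in S_{j_a}$. With $h_a=(y_{j_a}-y_j)\circ\gamma$, telescoping gives
$$\sum_{a=1}^k(y_{j_{a-1}}-y_{j_a})(\gamma(s_a))=(y_i-y_j)(\gamma(0))+\sum_{a=0}^{k-1}\big(h_a(s_{a+1})-h_a(s_a)\big). \tag{7}$$

Now consider the geodesic model. Fix $0<r\le r_{\rm comm}/4$ with $b(r)>0$, and put
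$$\delta=3r+G/b(r).$$
Call $x$ *good for $i$* if it lies in the support of $P_i\mu$ and $\varphi_i(x)\le\delta-2r$. By (3), the total mass that robots hold at points not good for them is at most $G/(\delta-2r)<b(r)$. Hence every ball of radius $r$ contains a point that is good for some robot.

Let $U_i$ be the open $r$-neighborhood of the union of the shortest paths from $c_i$ to points good for $i$. These sets cover $Q$. Each nonempty $U_i$ is connected and contains $c_i$. If two of them meet, their robots are neighbors.

Along a shortest path leaving $c_i$, every difference $y_i-y_j$ is nondecreasing, and so is $\varphi_i$. Since $\varphi_i$ is $2$-Lipschitz,
$$\varphi_i\le\delta\quad\text{on }U_i. \tag{8}$$

**Lemma IV.1 (Approximate Prices).** Suppose $|t_{ij}-(w_i-w_j)|\le\eta$ whenever $U_i\cap U_j\ne\emptyset$. Then $\Delta\le N(\eta+\delta)+6r$.

*Proof.* Let $I=\{i:U_i\neq\emptyset\}$ and $\beta=N(\eta+\delta)$. For $x\in U_i$ and $j\in I$, take a chain along a shortest path from $x$ to $c_j$. Each $h_a$ is nondecreasing. By (7), (4) and (8),
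$$y_i(x)-y_j(x)\le w_i-w_j+\beta. \tag{9}$$
Taking $x=c_i$ shows that $|w_i-w_j|\le D+\beta$ on $I$. For $j\notin I$, redefine $w_j=\min_Iw-D$. Then (9) holds for all $j$.

The integrand in (1) is thus at most $\beta$ at points good for $i$, and at most $3D+\beta$ elsewhere. It follows that $\Delta\le\beta+3Db(r)$. There are at least $D/(2r)$ disjoint balls of radius $r$ centered on a diametral path, so $b(r)\le2r/D$. ∎

### B. Environments without Holes

*Proof of Theorem III.1(1).* Consider the nerve of the nonempty sets $U_i$, which has one simplex for each subfamily with a common point. The thresholds form a $1$-cochain on it. By (4) and (8), $|t_{ij}+t_{jk}+t_{ki}|\le3\delta$ on each of its triangles.

The first Čech cohomology of an open cover injects into that of the space. As $H^1(Q;\mathbb R)=0$, every real $1$-cocycle on the nerve has the form $w_i-w_j$ with $w_i$ locally constant on $U_i$. Each $U_i$ is connected, so $w_i$ is constant. Thus every $1$-cocycle on the nerve is exact.

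By finite-dimensional linear algebra, the distance from a cochain to the exact cochains is then bounded by a constant times the norm of its coboundary. There are only finitely many complexes on at most $N$ vertices. Lemma IV.1 therefore applies with $\eta=C_N\delta$, and
$$\Delta\le C_N\big(r+G/b(r)\big). \tag{10}$$

The communication model gives
$$\mathbb E\big[\mathcal H(P(n))-\mathcal H(P(n+1))\mid\text{past}\big]\ge p\,G(P(n)). \tag{11}$$
Hence $\sum_n\mathbb E\,G(P(n))\le D/p$, so $G(P(n))\to0$ almost surely. In (10), let $n\to\infty$ and then $r\to0$. The same inequality shows that $G=0$ implies $\Delta=0$. ∎

### C. A Polynomial Bound on Circulation

The preceding argument gives no useful bound on $C_N$. To obtain one, we represent the thresholds by a differential form, as in the Čech–de Rham correspondence [15], and apply Stokes' theorem.

In this subsection, a *surface* $\Sigma$ is either a disc $Q$ in the geodesic model or a triangle mapped affinely into $\mathbb R^d$ in the quadratic model. In the latter case, functions are pulled back to the triangle.

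Fix $\delta>0$ and Lipschitz functions $\chi_i$ with values in $[0,1]$, such that $\chi_i\chi_j=0$ unless $i$ and $j$ are equal or neighbors. Define
$$q_i=\chi_i\,(2-\varphi_i/\delta)_+ .$$
Assume that $\sum_iq_i\ge1$ on the surfaces and curves under consideration, and put
$$f_i=\frac{q_i}{\sum_jq_j},\qquad \alpha=\sum_{i,j}t_{ij}f_i\,df_j,\qquad d\alpha=\sum_{i,j}t_{ij}\,df_i\wedge df_j .$$
Stokes' theorem holds for $\alpha$ on polygonal regions, by mollifying the $f_i$ on each triangle.

**Lemma IV.2 (Circulation).** We have
$$|d\alpha|\le24\delta\sum_{i,j}|dq_i\wedge dq_j|.$$
If a closed polygonal curve $\Gamma$ consists of consecutive arcs $\gamma_1,\dots,\gamma_k$, and $q_{i_a}>0$ on $\gamma_a$, then, with $i_{k+1}=i_1$,
$$\Big|\sum_{a=1}^kt_{i_ai_{a+1}}-\oint_\Gamma\alpha\Big|\le6\delta\Big(k+2\sum_j\int_\Gamma|dq_j|\Big).$$

*Proof.* Call $i$ *active* at a point if $q_i>0$ there. Almost everywhere, $df_i=0$ for inactive $i$. If $i,j,l$ are active, then (4) shows that $\tau_{ij}=t_{ij}+t_{jl}+t_{li}$ satisfies $|\tau_{ij}|\le6\delta$. Also,
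$$df_i=\frac{1}{\sum_jq_j}\sum_a(\mathbf 1_{i=a}-f_i)\,dq_a,\qquad \sum_i|\mathbf 1_{i=a}-f_i|\le2 .$$
Since $\sum_idf_i=0$, we may replace $t_{ij}$ by $\tau_{ij}$ in $d\alpha$, for any fixed active $l$. This proves the first bound.

Put $\theta_l=\sum_jt_{lj}f_j$. On an arc where $l$ is active,
$$\alpha-d\theta_l=\sum_{i,j}\tau_{ij}f_i\,df_j,$$
whose absolute value is at most $12\delta\sum_j|dq_j|$. At a point where $l$ and $m$ are both active, $|\theta_l-\theta_m-t_{lm}|\le6\delta$. Integrating over the arcs and summing proves the second bound. ∎

The next lemma bounds the two error terms. Given prices $w$, call $x\in\Sigma$ a *fork* if it is interior to a triangle, all costs are differentiable at $x$, and three minimizers $i,a,b$ of $j\mapsto y_j(x)-w_j$ satisfy
$$d(y_i-y_a)\wedge d(y_i-y_b)\ne0.$$
Appendix A proves that there are at most $2N$ forks for each $w$.

**Lemma IV.3 (Variation and Area).**

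1. Suppose $\varphi_l\le2\delta$ on a polygonal arc $\gamma$, and every $y_a-y_l$ is monotone along $\gamma$. If $j$ is $l$ or a neighbor of $l$, then
$$\int_{\gamma\cap\{\varphi_j\le2\delta\}}|d\varphi_j|\le10N\delta .$$
2. If $i$ and $j$ are neighbors, then
$$\int_{\Sigma\cap\{\varphi_i,\varphi_j\le2\delta\}}|d\varphi_i\wedge d\varphi_j|\le40N\delta^2 .$$

*Proof.* For (1), divide the domain of integration according to an index $a$ that attains the maximum in $\varphi_j$. On each part, $d\varphi_j=d(y_j-y_l)-d(y_a-y_l)$ almost everywhere. By (4), $y_j-y_l$ lies in a fixed interval of length $4\delta$. Hence $y_a-y_l$ lies in a fixed interval of length $6\delta$. Both functions are monotone, so the part contributes at most $10\delta$.

For (2), put $\zeta=y_i-y_j$ and $\psi=\varphi_j+\zeta$. On the domain of integration, $\varphi_i$, $\zeta$ and $\psi$ lie in fixed intervals of lengths $2\delta$, $4\delta$ and $6\delta$. Each of these three functions has the form
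$$F=\max_a\,(y_i-y_a-s_a),$$
where omitted indices are given a sufficiently large $s_a$.

Take two such functions $F,F'$ and two values $v,v'$. Define $w_i=0$ and $w_a=-\min\{s_a+v,s'_a+v'\}$ for $a\ne i$. Consider a point interior to a triangle at which all these functions and costs are differentiable, $(F,F')=(v,v')$, and $dF\wedge dF'\ne0$. Let $a$ and $b$ attain the two maxima there. Then $dF=d(y_i-y_a)$ and $dF'=d(y_i-y_b)$, and $i,a,b$ all minimize $j\mapsto y_j-w_j$. The point is therefore a fork for $w$.

Outside a null set, each value of $(F,F')$ thus has at most $2N$ preimages with nonzero Jacobian. The area formula, applied to $(\varphi_i,\zeta)$ and $(\varphi_i,\psi)$, bounds the integral by $2N(8\delta^2+12\delta^2)$. ∎

When every $\chi_i$ equals $1$, the two lemmas give
$$\int_\Sigma|d\alpha|\le CN^3\delta,\qquad\sum_j\int_\gamma|dq_j|\le CN^2 \tag{12}$$
for every arc $\gamma$ as in Lemma IV.3(1).

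### D. Planar Environments

*Proof of Theorem III.2.* Use $\delta$ and $U_i$ from Section IV-A.

*Case (a).* Take $\chi_i=1$. Then $q_i\ge1$ on $U_i$. Consider a closed walk $i_1,\dots,i_k$ in the nerve, and choose $x_a\in U_{i_a}\cap U_{i_{a+1}}$. Join
$$c_{i_1},\ x_1,\ c_{i_2},\ x_2,\ \dots,\ x_k,\ c_{i_1}$$
by shortest paths to form a curve $\Gamma$. Each of its $2k$ arcs joins a depot $c_l$ to a point of $U_l$. On that arc $q_l\ge1$, and Lemma IV.3(1) applies.

We choose the paths consistently. Draw a shortest path between every two listed points, obtaining a finite graph, and break ties in this graph by an infinitesimal generic perturbation of its edge lengths. Any two selected paths then meet in a connected set, if at all.

Join each listed point to $c_{i_1}$ by its selected path. This writes $\Gamma$ as a sum of $2k$ geodesic triangles. After shared segments are cancelled, each triangle is empty or is a simple closed curve, which bounds a region of the disc $Q$. Stokes' theorem gives
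$$\Big|\oint_\Gamma\alpha\Big|\le2k\int_Q|d\alpha| .$$
By Lemma IV.2 and (12), every closed walk of length $k$ in the nerve satisfies
$$\Big|\sum_at_{i_ai_{a+1}}\Big|\le k\eta,\qquad\eta=CN^3\delta .$$

The constraints $w_i-w_j\le t_{ij}+\eta$, one for each oriented edge of the nerve, consequently have no negative cycle. They have a solution, and Lemma IV.1 proves (5).

*Case (b).* Write $\rho=r_{\rm comm}$ and take
$$\chi_i(x)=\min\{1,(2-4d(x,R_i)/\rho)_+\}.$$
If two of these functions are positive at the same point, their robots are neighbors. Also, $\chi_i=1$ on $U_i$.

A simple polygon is a CAT(0) space, so the distance between two constant-speed geodesics is convex [13]. The shortest path from $c_l$ to a point of $U_l$ therefore stays within $r$ of $R_l$. Thus $q_l\ge1$ on the corresponding arcs of $\Gamma$, as before.

It remains to account for the terms containing $d\chi_i$, whose norm is at most $4/\rho$. They add at most $CND/\rho$ to the variation along an arc. The terms with two such factors add at most $CN^2D^2/\rho^2$ to $\sum_{i,j}\int|dq_i\wedge dq_j|$.

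For the mixed terms, note that shortest paths bend only at polygon vertices. So $\varphi_j$ agrees at every point with one of at most $N(\nu+1)^2$ functions of the form $|x-v|-|x-v'|+\text{const}$. Such a function is constant if $v=v'$. Otherwise almost every nonempty level set is a hyperbola branch or a line, whose length in $Q$ is at most $CD$. By the coarea formula,
$$\int_{\{\varphi_j\le2\delta\}}|\nabla\varphi_j|\,dx\le CN\nu^2D\delta .$$
The mixed terms therefore add at most $CN^3\nu^2D/\rho$. Hence (12) holds with the extra factor $\nu^2(D/\rho)^2$, and the argument of case (a) proves (5).

*The rate.* Take $C\ge2$ in (5). If $\Delta>0$, choose $r=\Delta/(2CA)$. This is admissible and at most $D$, because $\Delta\le D$. We obtain
$$G\ge r\,b(r)\ge \frac{c\kappa\Delta^3}{A^3D^2}.$$
Put $e_n=\mathbb E\,\Delta(P(n))$. By (11) and Jensen's inequality,
$$e_{n+1}\le e_n-ae_n^3,\qquad a=\frac{cp\kappa}{A^3D^2} .$$
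While the terms are positive, this implies $e_{n+1}^{-2}\ge e_n^{-2}+2a$. Hence $e_n\le(2an)^{-1/2}$. ∎

### E. Log-concave Demand

In high dimension, small balls have too little mass for the preceding covering argument. We instead test the partition on random triangles. Put
$$V=\min_i\varphi_i,\qquad\|z\|=2\max_{i,j}z\cdot(c_i-c_j).$$
The differences $y_i-y_j$ are affine, so each $\varphi_i$ is convex and $V$ is $1$-Lipschitz for the seminorm $\|\cdot\|$. By (3), $\int V\,d\mu\le G$.

**Lemma IV.4 (One Cyclic Trade).** Take points $x_1,\dots,x_k$ and indices $i_1,\dots,i_k$, read cyclically, with $k\le N$. Suppose that, for every $l$, we have $\varphi_{i_l}(x_l)\le\delta$ and $V\le\delta$ on $\operatorname{conv}(x_1,x_l,x_{l+1})$. Then
$$\sum_l(y_{i_l}-y_{i_{l+1}})(x_l)\le CN^4\delta .$$

*Proof.* By passing to a limit, we may assume $\delta>0$. The closed convex sets $K_j=\{\varphi_j\le\delta\}$ cover the segment from $x_l$ to $x_{l+1}$. Take a chain along it from $i_l$ to $j=i_{l+1}$.

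In (7), the function $h_a$ is affine, with $h_a(s_a)\le t_{j_aj}+\delta$ and $h_a(1)\ge t_{j_aj}-\delta$. Thus $h_a(s_{a+1})-h_a(s_a)\ge-2\delta$. Together with (4), this shows that $(y_{i_l}-y_{i_{l+1}})(x_l)$ is at most $3N\delta$ plus the sum of the thresholds along the chain.

The chains divide the closed polygon $x_1\cdots x_k$ into at most $N^2$ segments. By convexity, each segment lies in the set $K_j$ that labels it. Take $\chi_i=1$. By Lemma IV.2 and (12), the sum of all the thresholds differs from the integral of $\alpha$ around the polygon by at most $CN^4\delta$. The polygon is the sum of the boundaries of the $k$ triangles, so Stokes' theorem and (12) bound that integral by $CkN^3\delta$. ∎

*Proof of Theorem III.3.* Taking $w_i=y_i(\bar x)$ in (1) gives $\Delta\le S$.

Let $P^*$ be optimal. Put $\sigma_{ij}=P_iP_j^*\mu$, and let $M_{ij}$ be its mass. Row $i$ and column $i$ of $M$ both sum to $m_i$. The off-diagonal part of $M$ is therefore a sum of at most $N^2$ simple directed cycles $Z$, with weights $\lambda_Z>0$.

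For a cycle $Z=(i_1,\dots,i_k)$, let $X_l$ have law $\sigma_{i_li_{l+1}}/M_{i_li_{l+1}}$. Then
$$\Delta=\sum_Z\lambda_Z\,\mathbb E\sum_l(y_{i_l}-y_{i_{l+1}})(X_l). \tag{13}$$
Each of these laws is at most $\mu/\lambda_Z$. By Appendix B, we can couple the $X_l$ so that every fixed convex combination of them also has law at most $\mu/\lambda_Z$.

Let $\bar V_l$ be the average of $V$ over $T_l=\operatorname{conv}(X_1,X_l,X_{l+1})$, taken uniformly in barycentric coordinates. The coupling gives
$$\mathbb E\,\bar V_l\le G/\lambda_Z .$$
For $0<s\le1$, shrink the barycentric triangle by the factor $s$ about a maximizer of $V$. The smaller triangle has relative area $s^2$. Since $V$ is nonnegative and $1$-Lipschitz,
$$\max_{T_l}V\le2s\max_a\|X_a-\bar x\|+\bar V_l/s^2 .$$
Lemma IV.4 thus applies to every outcome, with
$$\delta_Z=\sum_l\Big(\varphi_{i_l}(X_l)+2s\|X_l-\bar x\|+\bar V_l/s^2\Big).$$
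The cycle decomposition and (3) give
$$\sum_Z\lambda_Z\,\mathbb E\,\delta_Z\le G+2sS+N^3G/s^2 .$$
Hence (13) yields $\Delta\le CN^4(sS+N^3G/s^2)$, where we take $C\ge1$. If $\Delta>0$, the choice $s=\Delta/(2CN^4S)\le1$ proves (6). The rate follows from (11) by the recurrence used for Theorem III.2. ∎

### F. Discrete Environments

*Proof of Corollary III.5.* For (1), glue a flat cylinder of height $\ell$ along the boundary walk of every face. For each bounded face, close the cylinder with an equilateral triangle of the same perimeter. The result is a polyhedral disc.

Distances in the graph do not decrease. A path inside a cylinder projects to a path on the graph that is no longer, and an excursion that reaches a lid has length at least $2\ell$. Every point of the disc is within $2\ell$ of a graph vertex. Apply (5) with $G=0$ and $r=3\ell$.

For (2), inequality (3) shows that $\varphi_i=0$ wherever $i$ holds mass. So $V=0$ on $X$, and $V\le2r\max_{i,j}|c_i-c_j|$ on its convex hull. Apply Lemma IV.4 in (13), with any coupling, and use $\sum_Z\lambda_Z\le1$. ∎

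## V. Obstructions and Slow Convergence

### A. Environments with a Hole

*Proof of Theorem III.1(2).* Since $H^1(Q;\mathbb R)\ne0$, there is a continuous map $\theta:Q\to\mathbb R/\mathbb Z$ with no continuous real lift. Choose $h>0$ so that $\theta$ varies by less than $1/10$ on sets of diameter at most $6h$. Choose finitely many distinct depots such that every point is within $h$ of one of them.

Let $a_{ij}=-a_{ji}\in[-1/2,1/2]$ represent $\theta(c_i)-\theta(c_j)$. Take $\varepsilon>0$ smaller than $h$ and than all distances between depots, and put
$$K_i=\{x:\ y_i(x)-y_j(x)\le\varepsilon a_{ij}\text{ for all }j\}.$$

These sets cover $Q$. Indeed, among the depots within $3h$ of a point $x$, we can write $a_{ij}=\tilde\theta_i-\tilde\theta_j$ with real lifts $\tilde\theta_i$. Choose $i$ among them to minimize $y_i(x)-\varepsilon\tilde\theta_i$. The required inequalities hold for these depots. They also hold for the others, because $y_i(x)\le2h$.

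Assign each point to the first $K_i$ containing it. A neighborhood of $c_i$ meets no other $K_j$, so the resulting workloads are positive. By (2) with $t=\varepsilon a_{ij}$, no pair can improve this partition.

Suppose it is optimal. Equality in (1) gives prices $w$ such that $i$ minimizes $y_j-w_j$ throughout the support $S_i$ of $P_i\mu$. The closed sets $S_i\subset K_i$ cover $Q$, and $w_i-w_j=\varepsilon a_{ij}$ whenever two of them meet.

Every point of $K_i$ is within $2h$ of $c_i$. On $S_i$, define $\Theta(x)$ to be $w_i/\varepsilon$ plus the representative of $\theta(x)-\theta(c_i)$ in $(-1/10,1/10)$. These definitions agree on overlaps, so $\Theta$ is continuous. Modulo $1$, the function $\Theta-\theta$ takes finitely many values and is therefore constant. This gives a real lift of $\theta$, a contradiction. ∎

### B. A Slow Three-robot Example

*Proof of Proposition III.4.* Let $T$ be the equilateral triangle centered at the origin whose top side lies on the line at height $2$. Put $a=1/100$ and $v=(0,2)$. Attach to $T$ a room with vertices
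$$v,\quad(a,2),\quad(a,2+a),\quad(-2a,2+a),$$
together with its rotations by $\pm120^\circ$. The union $Q$ is a simple polygon.

Start with depots $(\sqrt3/2,1/2)$, $(-\sqrt3/2,1/2)$ and $(0,-1)$. Rotate them slightly clockwise, so that $y_1(v)-y_2(v)=\omega$. Every sufficiently small $\omega>0$ can be obtained in this way. Put
$$t_{12}=t_{23}=t_{31}=\omega,\qquad K_i=\{y_i-y_j\le t_{ij}\text{ for all }j\},$$
with $t_{ji}=-t_{ij}$.

In the top room, $y_3$ exceeds $y_1$ and $y_2$ by more than $1$. Shortest paths from $c_1$ and $c_2$ to the triangle with vertices $v$, $(-a,2+a)$ and $(-2a,2+a)$ pass through $v$. Hence the set $W_{12}$ of points in this room with $y_1-y_2=\omega$ has mass $W\ge c$. It lies in $K_1\cap K_2$ and misses $K_3$. Outside $W_{12}$, the set $\{y_1-y_2=\omega\}$ has measure zero. Define $W_{23}$ and $W_{31}$ by rotation.

Consider the pocket $Z=Q\setminus\bigcup_iK_i$. At each of its points, every robot violates one of its two inequalities. The differences $y_1-y_2$, $y_2-y_3$ and $y_3-y_1$ sum to zero, so this forces all three to lie in $(-2\omega,\omega)$. Thus $Z\subset T$, where distances are Euclidean, and $|x\cdot(c_i-c_j)|\le C\omega$ on $Z$. It follows that $\mu(Z)\le C\omega^2$.

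Initially, divide each point outside $Z$ equally among the robots whose sets $K_i$ contain it, and divide $Z$ equally among all three. The workloads are equal by symmetry. Passing mass $W/2$ from $i$ to $i+1$ in each $W_{i,i+1}$ preserves them and saves $3\omega W/2$. So $\Delta(P(0))\ge3\omega W/2$.

Suppose that, before a meeting, the holdings of each robot $i$ outside $Z$ lie in $K_i$. Suppose also that each of $i$ and $i+1$ holds at least $\mu(Z)$ of $W_{i,i+1}$, for every $i$. The meeting pair can correct its violations in $Z$ and restore its workloads within its tie set, making (2) vanish. Every optimal split must then make (2) vanish with the same threshold.

Up to a null set, the exchange therefore changes only $Z$ and that tie set. The first supposition remains true, each share of the tie set changes by at most $\mu(Z)$, and the cost falls by at most $3\omega\mu(Z)$.

By induction, this description holds for the first $n$ meetings whenever $n\mu(Z)\le W/4$. In that case $\Delta(P(n))\ge3\omega W/4$. Taking $\omega=c/\sqrt n$ with $c$ small completes the proof. ∎

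## VI. Conclusion

With fixed depots, prescribed workloads and geodesic costs, pairwise exchange reaches the global optimum in the limit whenever the polyhedral environment has no holes and the demand has full support. Any hole admits a counterexample. Under the stated assumptions on demand and communication, the convergence bounds are polynomial in planar environments and, for quadratic costs and log-concave densities, in every dimension.

The powers of $N$ in our bounds are large, and their optimal values remain open. So does the optimal power of $n$ in the log-concave case, since our lower bound uses geodesic ties of positive mass. It also remains to decide whether similar guarantees hold when every territory must stay connected throughout the process.

## Appendix A

**Lemma A.1 (Number of Forks).** On a surface as in Section IV-C, every price vector has at most $2N$ forks.

*Proof.* In the quadratic model, forks are vertices of the minimization diagram of $N$ affine functions in the plane. Euler's formula bounds their number by $2N$.

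In the geodesic model, put $u_a=y_a-w_a$ and take any $F$ forks. At each fork $x$, choose three minimizers with distinct gradients, each having the least index among the minimizers with its gradient. Draw a shortest path from $x$ to each of their depots.

Let $z\neq x$ lie on the path drawn to $c_a$. For every $b$,
$$u_b(z)\ge u_b(x)-d(x,z)\ge u_a(x)-d(x,z)=u_a(z).$$
If equality holds, then $b$ is a minimizer at $x$, and $u_b$ decreases at unit rate from $x$ to $z$. Hence $\nabla u_b(x)=\nabla u_a(x)$, so $b\ge a$. Thus $a$ is the least minimizer at $z$. The unit rate also forces all minimizers at $z$ to have the same gradient, when those gradients exist. So $z$ is not a fork.

For each $a$, take the union of the paths drawn to $c_a$, without their initial points. The nonempty unions are connected, pairwise disjoint and free of forks. The drawing therefore has a simple bipartite planar minor with $F$ vertices of degree three on one side and at most $N$ vertices on the other. Euler's formula gives $3F\le2(F+N)$. ∎

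## Appendix B

The following lemma is the standard transport proof of the Prékopa–Leindler inequality, stated as a coupling. The ideas are due to Knothe [16] and McCann [17].

**Lemma B.1 (Coupling).** Let $\mu$ have a log-concave density $\varrho$ on $\mathbb R^d$, and let $\varrho_1,\dots,\varrho_k\le M\varrho$ be probability densities. There are random vectors $X_l$ with densities $\varrho_l$ such that, for all convex weights $\lambda_l$, the law of $\sum_l\lambda_lX_l$ is at most $M\mu$.

*Proof.* Let $T_l:(0,1)^d\to\mathbb R^d$ be the Knothe map of $\varrho_l$. Its successive coordinates are the conditional quantiles given the preceding coordinates, and it sends the uniform law to $\varrho_l$. Put $T=\sum_l\lambda_lT_l$. We claim that, for Borel $h\ge0$,
$$\int_{(0,1)^d}h(T(u))\prod_l\varrho_l(T_l(u))^{-\lambda_l}\,du\le\int_{\mathbb R^d} h(x)\,dx. \tag{14}$$

In dimension one, $\varrho_l(T_l)T_l'=1$ almost everywhere. By the arithmetic–geometric mean inequality, the product in (14) is at most $T'$. Since $T$ is increasing, $\int h(T)T'\le\int h$.

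In higher dimension, write each $\varrho_l$ as its marginal on the first $d-1$ coordinates times its last conditional density. Apply the one-dimensional inequality in the last variable, and then apply induction to the marginals. This proves (14).

Log-concavity gives $\varrho(T)\ge M^{-1}\prod_l\varrho_l(T_l)^{\lambda_l}$. Taking $h=\varrho\mathbf 1_E$ in (14) shows that $\{u:T(u)\in E\}$ has measure at most $M\mu(E)$. Set $X_l=T_l(U)$ for a single uniform random vector $U$. ∎

## References

[1] J. W. Durham, R. Carli, P. Frasca, and F. Bullo, "Discrete partitioning and coverage control for gossiping robots," arXiv:1011.1939.

[2] F. Bullo, R. Carli, and P. Frasca, "Gossip coverage control for robotic networks: Dynamical systems on the space of partitions," arXiv:0903.3642.

[3] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

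[4] J. G. Carlsson, E. Carlsson, and R. Devulapalli, "Shadow prices in territory division," *Networks and Spatial Economics*, vol. 16, 2016.

[5] J. Kitagawa, Q. Mérigot, and B. Thibert, "Convergence of a Newton algorithm for semi-discrete optimal transport," *J. Eur. Math. Soc.*, vol. 21, 2019.

[6] M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, "Equitable partitioning policies for mobile robotic networks," arXiv:0903.5267.

[7] T. Laurentin, P. Coirault, E. Moulay, A. Lesage-Landry, and J. Le Ny, "Distributed combined space partitioning and network flow optimization: An optimal transport approach," arXiv:2509.00279.

[8] M. Balzer, T. Schlömer, and O. Deussen, "Capacity-constrained point distributions: A variant of Lloyd's method," *ACM Trans. Graphics*, vol. 28, 2009.

[9] M. Saks and L. Yu, "Weak monotonicity suffices for truthfulness on convex domains," *ACM Conference on Electronic Commerce*, 2005.

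[10] A. Archer and R. Kleinberg, "Truthful germs are contagious: A local-to-global characterization of truthfulness," *Games and Economic Behavior*, vol. 86, 2014.

[11] A. Kushnir and L. Lokutsievskiy, "When is a monotone function cyclically monotone?" *Theoretical Economics*, vol. 16, 2021.

[12] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[13] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[14] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[15] R. Bott and L. W. Tu, *Differential Forms in Algebraic Topology*. Springer, 1982.

[16] H. Knothe, "Contributions to the theory of convex bodies," *Michigan Math. J.*, vol. 4, 1957.

[17] R. J. McCann, "A convexity principle for interacting gases," *Advances in Mathematics*, vol. 128, 1997.
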